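\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\W}{\mathcal W}
\newcommand{\Fix}{\operatorname{Fix}}

\begin{document}

\title[Feasibility and convergence of inertial methods]{Feasibility decides the convergence of second-order dynamical systems and inertial algorithms in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine exactly which second-order dynamical systems with a smoothing effect, and which stationary inertial algorithms with finite memory, converge for nonexpansive operators in arbitrary Banach spaces. The deciding property is feasibility: the method must never evaluate the operator outside a convex set that contains its data. Every feasible aperiodic method has residual $O(t^{-1/2})$ and converges under the usual compactness or geometric assumptions, with no summability condition on the inertial term. Every infeasible second-order system has a periodic trajectory for a strict contraction of $(\R^d,\|\cdot\|_\infty)$, and every infeasible algorithm has an unbounded trajectory. In particular, the Hilbert space thresholds $\sqrt2$ for damping and $1/3$ for inertia become exactly $2$ and $3-2\sqrt2$. We also prove that an algorithm either converges for all contractions or has a finite-dimensional cycle.
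\end{abstract}

\maketitle

\section{Introduction}
\subsection{Fixed points and feasibility}
Let $\Omega$ be a nonempty closed convex subset of a real Banach space $X$ and let $T:\Omega\to\Omega$ be nonexpansive. We look for a point of
\[
\Fix T\triangleq\{p\in\Omega:Tp=p\}.
\]
A variational inequality with operator $U$ takes this form with $T=P_\Omega(I-\alpha_0U)$, and the norm that makes $T$ nonexpansive need not be Euclidean. It is the maximum norm if $\Omega$ is a box, $\alpha_0$ is small, and the Jacobian of $U$ is bounded and row diagonally dominant with nonnegative diagonal. The same norm governs dynamic programming.

For paramonotone variational inequalities, Hai and Hai \cite{HH} introduced the system $x''+\alpha_1(t)x'=\delta(t)(y-x)$, in which $y\in\Omega$ is a projected step taken from $x+\lambda(t)x'$. Their operator is defined only on $\Omega$, so they need the trajectory to remain there. They secure this by the conditions
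\begin{equation}\label{eq:HH}
4\delta<\alpha_1^2+2\alpha_1',\qquad \lambda\gamma\le1,\qquad\text{where }\gamma'+\alpha_1\gamma=\gamma^2+\delta .
\end{equation}
We study this system for a nonexpansive operator and constants $\alpha,\delta>0$, $\lambda\ge0$:
\begin{equation}\label{eq:ode}
x''(t)+\alpha x'(t)=\delta\,[Tz(t)-x(t)],\qquad z(t)\triangleq x(t)+\lambda x'(t).
\end{equation}
The stationary form of \eqref{eq:HH}, with its boundary included, is
\begin{equation}\label{eq:region}
\alpha^2\ge4\delta,\qquad \lambda\gamma\le1,\qquad\text{where }\gamma\triangleq\tfrac12\big(\alpha-\sqrt{\alpha^2-4\delta}\big).
\end{equation}

If $T$ is defined everywhere, there is no apparent reason to impose \eqref{eq:region}. In Hilbert spaces it is indeed unnecessary: for $\lambda=0$, the inequality $\alpha^2>2\delta$ suffices \cite{AA}. We show that in Banach spaces \eqref{eq:region} is the exact condition for convergence. The same principle holds for every algorithm
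\begin{equation}\label{eq:ms}
z_n=\sum_{i=1}^m\big(a_iz_{n-i}+b_iTz_{n-i}\big)
\end{equation}
with real coefficients. This class contains the heavy ball method, the inertial Krasnosel'skii--Mann iteration, optimistic steps, and their versions with several inertial terms. Our results are the following.

\begin{enumerate}
\item Under \eqref{eq:region}, $\|x'(t)\|+\|x(t)-Tx(t)\|=O(t^{-1/2})$ in every Banach space. The trajectory converges in norm if $T$ is compact, and weakly in spaces such as $L^p$, $1<p<\infty$. If \eqref{eq:region} fails, by however little, then \eqref{eq:ode} has a nonconstant periodic solution for some contraction of $(\R^d,\|\cdot\|_\infty)$ (Theorem \ref{thm:cont}).
\item Algorithm \eqref{eq:ms} has bounded trajectories for all nonexpansive operators with a fixed point if and only if it is feasible. It converges for all those with relatively compact range if and only if it is feasible and aperiodic (Theorem \ref{thm:disc}). For two-step algorithms the region is explicit (Theorem \ref{thm:two}).
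\item Algorithm \eqref{eq:ms} either converges for every contraction of every Banach space, or cycles for a contraction of $(\R^d,\|\cdot\|_\infty)$ (Theorem \ref{thm:alt}).
\end{enumerate}
These results concern a different class of operators from \cite{HH} and do not contain its convergence theorems.

\subsection{Related works}
In Hilbert spaces, second-order systems for nonexpansive and cocoercive operators are treated in \cite{AA,BC}, and inertial iterations in \cite{AlA,CG,MFP}. The proofs rest on quadratic identities. The Banach space results known to us either treat the inertial term as a vanishing perturbation, as in \cite{CS}, or rely on moduli of convexity and smoothness. Momentum for value iteration is studied in \cite{GG}.

Without inertia, the Banach space theory is classical. Ishikawa \cite{Ish} proved asymptotic regularity of the Krasnosel'skii--Mann iteration, and Reich \cite{Reich} proved weak convergence. The rate $n^{-1/2}$ is due to \cite{BB,CSV}; see \cite{BCP} for the first-order flow and \cite{CC} for general nonnegative weights. Our sufficiency proof follows the random walk viewpoint of \cite{CSV,BrC}, uses Mineka's coupling \cite{Min}, and ends with Reich's argument. That overdamped systems preserve an order is also known \cite{BM}.

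The main novelty is necessity. The closest results come from numerical analysis \cite{HRS,HMS}, where nonnegativity of the weights that we call the kernel governs boundedness of multistep methods for maps satisfying only $\|Tx\|\le\|x\|$. Such maps may vary arbitrarily from point to point, so a negative weight is easy to exploit. A nonexpansive map must respect the distances between all pairs of points of a trajectory. As in \cite{BrC}, we use Lipschitz functions of time as coordinates and then extend the operator. Constructing cycles by interpolation is familiar from the heavy ball method for smooth convex minimization \cite{GTD}.

\subsection{Organization of the paper}
Section 2 rewrites both methods as convolution equations. Sections 3 and 4 treat continuous and discrete time, respectively. Section 5 contains three examples.

\section{Preliminaries}
We write $\ell_\infty^d=(\R^d,\|\cdot\|_\infty)$. A contraction is a $q$-Lipschitz map with $0<q<1$. An operator is compact if it maps bounded sets to relatively compact sets. The letters $c,C$ denote positive constants that may change from line to line.

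\subsection{Nonexpansive operators}
We use two classical facts.

\begin{lem}[\cite{McS}]\label{lem:mcs}
A real $1$-Lipschitz function $f$ on a subset $E$ of a metric space extends to the $1$-Lipschitz function $x\mapsto\inf_{e\in E}\{f(e)+\operatorname{dist}(x,e)\}$ on the whole space.
\end{lem}

\begin{lem}[\cite{Bro}]\label{lem:demi}
If $X$ is uniformly convex, $T:\Omega\to\Omega$ is nonexpansive, $x_n\rightharpoonup p$ and $x_n-Tx_n\to0$, then $p\in\Fix T$.
\end{lem}

\subsection{Kernels}
Time runs over $G=\R$ or $G=\Z$. On $\Z$, integrals are sums. In both cases $\int_0^t$ is taken over $(0,t]$.

\begin{defn}
A \emph{kernel} is a function $k:G\to\R$ that vanishes for $s\le0$, is continuous for $s>0$, and satisfies $\int k=1$ and $|k(s)|\le Ce^{-2as}$ for some $a>0$. Put
\[
K(t)\triangleq\int_{s\le t}k(s)\,ds,\qquad (k*f)(t)\triangleq\int k(s)f(t-s)\,ds .
\]
\begin{enumerate}
\item $k$ is \emph{aperiodic} if $G=\R$, or if the differences of points of its support generate $\Z$.
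\item $k$ \emph{overshoots} if $K(t)>1$ for some $t$.
\item $k$ \emph{cycles} if there are $q\in(0,1)$ and finitely many Lipschitz functions $f_i:G\to\R$ with a common period, not all constant, such that
\begin{equation}\label{eq:cyc}
\max_i|f_i(s)-f_i(t)|\le q\max_i|(k*f_i)(s)-(k*f_i)(t)|\quad\forall s,t\in G.
\end{equation}
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:real}
If $k$ cycles, then there are a contraction $T$ of some $\ell^d_\infty$ and a nonconstant periodic Lipschitz function $z$ with $z=k*Tz$.
\end{lem}
\begin{proof}
Add the functions $-f_i$ to the family, and put $y=(f_i)_i$ and $z=k*y$. Define
\begin{equation}\label{eq:shapley}
(Tx)_i\triangleq\min_t\max_j\big\{y_i(t)+q\,(x_j-z_j(t))\big\}.
\end{equation}
This map is $q$-Lipschitz. By symmetry, $\max_j(z_j(s)-z_j(t))=\|z(s)-z(t)\|_\infty$. Hence \eqref{eq:cyc} shows that for $x=z(s)$ the minimum is attained at $t=s$, so $Tz(s)=y(s)$. Since $y$ is nonconstant, so is $z$.
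\end{proof}

\begin{lem}\label{lem:comp}
Let $k\ge0$, and let $\phi\ge0$ be continuous with $\phi(t)\le\int_0^tk(s)\phi(t-s)\,ds+r(t)$ for $t\ge0$.
\begin{enumerate}
\item[(i)] If $r=M(1-K)$, then $\phi\le M$.
\item[(ii)] If $r(t)=Me^{-at}$, then $\phi\le CM$, where $C$ depends only on $k$ and $a$.
\end{enumerate}
\end{lem}
\begin{proof}
By Gronwall's lemma, or by induction on $\Z$, any function satisfying the reverse inequality dominates $\phi$. For (i), use the constant $M$. For (ii), let $\psi(t)=2-e^{-at}$ for $t\ge0$ and $\psi(t)=0$ for $t<0$. Then $\psi(t)-\psi(t-s)\ge e^{-at}(1-e^{-as})$ for $s,t\ge0$. Thus $\psi(t)-(k*\psi)(t)\ge ce^{-at}$, and we use $M\psi/c$.
\end{proof}

\subsection{Ordinary differential equations}
A trajectory of \eqref{eq:ode} is a $C^2$ solution on $[0,\infty)$ with $z(t)\in\Omega$. If $\Omega=X$, there is one for all initial data. Let $g$ solve
\[
g''+\alpha g'+\delta g=0,\qquad g(0)=0,\quad g'(0)=\delta .
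\]
Then $\int_0^\infty g=1$ and $\int_0^\infty g'=0$. The kernel of \eqref{eq:ode} is $k\triangleq g+\lambda g'$ on $(0,\infty)$.

\begin{prop}[Equivalent form]\label{prop:form}
If $p\in\Fix T$, every trajectory satisfies
\begin{equation}\label{eq:volt}
z(t)-p=\int_0^tk(s)\big(Tz(t-s)-p\big)\,ds+e(t),\qquad\|e(t)\|\le Re^{-at},
\end{equation}
for a small $a>0$, with $R=C(\|x(0)-p\|+\|x'(0)\|)$.
\end{prop}
\begin{proof}
Variation of constants gives this formula for $x-p$ with $g$ in place of $k$, and for $x'$ with $g'$ in place of $k$. Combine the two.
\end{proof}

Now start from rest at $x_0$, and replace $Tz$ by an arbitrary continuous input $y$. Then
\begin{equation}\label{eq:rest}
z(t)=(1-K(t))x_0+\int_0^tk(s)y(t-s)\,ds .
\end{equation}

\begin{defn}
The method is \emph{feasible} if $z(t)$ in \eqref{eq:rest} always belongs to every closed convex set containing $x_0$ and the values of $y$.
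\end{defn}

Feasibility is equivalent to $k\ge0$. Indeed, if $k\ge0$ then \eqref{eq:rest} is an average. For the converse, take the set $[0,1]$, $x_0=0$, and $y(t-\cdot)$ supported where $k<0$.

\begin{lem}\label{lem:sign}
If \eqref{eq:region} holds, then $k\ge0$. Otherwise $k$ overshoots.
\end{lem}
\begin{proof}
The function $1-K(t)=\int_t^\infty k$ is a nonzero solution of the equation for $g$. If $\alpha^2<4\delta$, it changes sign. If $\alpha^2\ge4\delta$, put $\mu=\alpha-\gamma\ge\gamma$. Then $g\ge0$ and $g'+\gamma g=\delta e^{-\mu t}$, so
\[
k(t)=(1-\lambda\gamma)g(t)+\lambda\delta e^{-\mu t}.
\]
This is nonnegative if $\lambda\gamma\le1$. If $\lambda\gamma>1$, it is negative for large $t$, because $g(t)\ge\delta te^{-\mu t}$. Then $K(t)>1$ for large $t$.
\end{proof}

\subsection{Difference equations}
For \eqref{eq:ms}, the initial points $z_0,\dots,z_{m-1}$ are arbitrary. Put $A(\zeta)=1-\sum a_i\zeta^i$ and $B(\zeta)=\sum b_i\zeta^i$. We assume throughout that
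\begin{equation}\label{eq:cons}
A(1)=B(1),\qquad A(\zeta)\ne0\quad\text{for }|\zeta|\le1 .
\end{equation}
This only says that the algorithm converges to the fixed point when $T$ is constant. The kernel of \eqref{eq:ms} is defined by
\[
\hat k(\zeta)=\sum_{j\ge1}k(j)\zeta^j\triangleq B(\zeta)/A(\zeta).
\]
For $p\in\Fix T$, the series $A(\zeta)\sum(z_n-p)\zeta^n-B(\zeta)\sum(Tz_n-p)\zeta^n$ is a polynomial of degree less than $m$. Dividing by $A$ gives \eqref{eq:volt} with $R=C\max_{i<m}\|z_i-p\|$. Starting from rest means that $z_n=y_n=x_0$ for $n<0$, and it leads to \eqref{eq:rest}. Feasibility is therefore again equivalent to $k\ge0$.

\section{Convergence analysis in continuous time}
The next two propositions hold for both $G=\R$ and $G=\Z$. They are used again in Section 4.

\begin{prop}\label{prop:pos}
Let $k\ge0$ be aperiodic, let $T:\Omega\to\Omega$ be nonexpansive, and let $p\in\Fix T$. Let $z$ be a continuous $\Omega$-valued solution of \eqref{eq:volt}, extended by $z(t)=p$ for $t<0$. Then
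\begin{equation}\label{eq:rate}
\|z(t-s)-z(t)\|+\|Tz(t-s)-z(t)\|\le\frac{CR(1+s)}{\sqrt{1+t}}\quad\forall s,t\ge0,
\end{equation}
where $C$ depends only on $k$ and $a$. Moreover, $z(t)$ converges to a fixed point in norm if $T$ is compact, and weakly if $X$ is uniformly convex with a Fr\'echet differentiable norm.
\end{prop}
\begin{proof}
Lemma \ref{lem:comp}(ii) gives $\|z(t)-p\|\le CR$. With $e(t)=0$ for $t<0$, we have $z=k*Tz+e$ on all of $G$.

{\bf Step 1:} Prove \eqref{eq:rate}.

For $h>0$, put $\nu(s)=\frac12\min\{k(s),k(s+h)\}$ and $\pi_h=\int\nu$. Let a random pair $(S,S')$ equal $(s,s+h)$ with density $\nu(s)$, equal $(s+h,s)$ with density $\nu(s)$, and equal $(s,s)$ with density $k(s)-\nu(s)-\nu(s-h)\ge0$. Both $S$ and $S'$ have density $k$. Since $T$ is nonexpansive,
\begin{equation}\label{eq:coup}
\|z(t)-z(t')\|\le\mathbb E\|z(t-S)-z(t'-S')\|+Re^{-at}+Re^{-at'}\quad\forall t,t'\in G.
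\end{equation}
Iterate \eqref{eq:coup} from $(t,t+h)$ with independent pairs. Stop when the two times coincide, or after $J$ steps. Their difference divided by $h$ is a lazy simple random walk started at $1$, which moves in each direction with probability $\pi_h$. By the reflection principle, it avoids $0$ for $J$ steps with probability at most $C(1+\pi_hJ)^{-1/2}$. With $\Lambda=\mathbb Ee^{aS}\in(1,\infty)$, we obtain
\[
\|z(t+h)-z(t)\|\le\frac{CR}{\sqrt{1+\pi_hJ}}+2Re^{-at}\sum_{j<J}\Lambda^j .
\]
If $\pi_h>0$, the choice $J=\lfloor at/(2\log\Lambda)\rfloor$ gives the bound $CR(\pi_h(1+t))^{-1/2}$.

On $\R$, $\pi_h\to1/2$ as $h\to0$. On $\Z$, the number $1$ is an integer combination of finitely many $h$ with $\pi_h>0$. In both cases the triangle inequality gives $\|z(t+h)-z(t)\|\le CR(1+t)^{-1/2}$ for $0\le h\le1$. This bounds the first term of \eqref{eq:rate} when $s\le t/2$; for $s>t/2$, boundedness of $z$ suffices. The identity
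\[
z(t)-Tz(t)=\int k(s)\big(Tz(t-s)-Tz(t)\big)\,ds+e(t)
\]
now gives $\|z(t)-Tz(t)\|\le CR(1+t)^{-1/2}$, and \eqref{eq:rate} follows.

{\bf Step 2:} Show that $\lim_{t\to\infty}\|z(t)-p_1\|$ exists for every $p_1\in\Fix T$.

For $x\in\Omega$, let $\Phi_\tau x$ be the solution of
\[
\Phi_\tau x=(1-K(\tau))x+\int_0^\tau k(s)\,T\Phi_{\tau-s}x\,ds,\qquad\tau\ge0 .
\]
It exists in $\Omega$ by successive approximations, since the right side is an average. By Lemma \ref{lem:comp}(i), each $\Phi_\tau$ is nonexpansive, and it fixes every point of $\Fix T$. The function $\tau\mapsto z(t+\tau)$ satisfies the same equation with $x=z(t)$, up to the error
\[
e(t+\tau)+\int_{s>0}k(\tau+s)\big(Tz(t-s)-z(t)\big)\,ds .
\]
By \eqref{eq:rate}, its norm is at most $CRe^{-a\tau}(1+t)^{-1/2}$. Lemma \ref{lem:comp}(ii) yields
\begin{equation}\label{eq:almost}
\lim_{t\to\infty}\ \sup_{\tau\ge0}\|z(t+\tau)-\Phi_\tau z(t)\|=0 .
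\end{equation}
Hence $\|z(t+\tau)-p_1\|\le\|z(t)-p_1\|+o(1)$ uniformly in $\tau$, and the limit exists.

If $T$ is compact, then by \eqref{eq:rate} the trajectory has a cluster point in $\Fix T$. It therefore converges to that point.

{\bf Step 3:} Prove weak convergence.

Let $p_1,p_2\in\Fix T$, $0<\vartheta<1$ and $w(t)=\vartheta z(t)+(1-\vartheta)p_1$. Write $r=\|z(t)-p_1\|$. By Step 2, as $t\to\infty$ and uniformly in $\tau$,
\begin{gather*}
\|\Phi_\tau w(t)-p_1\|\le\vartheta r,\qquad\|\Phi_\tau w(t)-z(t+\tau)\|\le(1-\vartheta)r+o(1),\\
\|z(t+\tau)-p_1\|=r+o(1).
\end{gather*}
Uniform convexity forces $\Phi_\tau w(t)-w(t+\tau)\to0$ uniformly in $\tau$. As in Step 2, $\lim\|w(t)-p_2\|$ exists. Let $\mathcal J$ be the duality map. Fr\'echet differentiability gives
\[
\tfrac12\|w(t)-p_2\|^2=\tfrac12\|p_1-p_2\|^2+\vartheta\langle z(t)-p_1,\mathcal J(p_1-p_2)\rangle+o(\vartheta)
\]
as $\vartheta\to0$, uniformly in $t$. So $\lim\langle z(t),\mathcal J(p_1-p_2)\rangle$ exists. By Lemma \ref{lem:demi}, we may take for $p_1,p_2$ any two weak cluster points of $z$, and then $\|p_1-p_2\|^2=0$. Reflexivity completes the proof.
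\end{proof}

For the converse we need a metric on a circle that $k$ expands at every distance. We obtain it from a metric on the line. A \emph{gauge} is an even subadditive function $\rho$ on $G$ with $|h|\le\rho(h)\le C_\rho|h|$ for some constant $C_\rho$. A real function $f$ is \emph{$\rho$-Lipschitz} if $|f(s)-f(t)|\le\rho(s-t)$ for all $s,t$. Put
\begin{equation}\label{eq:W}
\W\rho(h)\triangleq\sup\{(k*f)(h)-(k*f)(0):f\text{ is $\rho$-Lipschitz}\}.
\end{equation}

\begin{prop}\label{prop:close}
Suppose that $k$ takes a negative value and that a gauge $\rho$ satisfies
\begin{equation}\label{eq:gain}
\W\rho(h)\ge\rho(h)+c\min\{h,1\}\quad\forall h>0 .
\end{equation}
If $G=\R$, suppose also that $\rho(h)=|h|$. Then $k$ cycles.
\end{prop}
\begin{proof}
Let $H$ be a large integer, $L=H^3$ and $N=8L$. For each integer $l\in(L,2L]$, let $\rho_l$ be the $N$-periodic function equal to $\min\{\rho,l\}$ on $[-N/2,N/2]$. It defines a metric on the circle $G/N\Z$. Indeed, if $h,h'\in[-N/2,N/2]$ and $\rho_l(h)+\rho_l(h')<l$, then $|h+h'|<N/2$, and the subadditivity of $\rho$ applies. Let $\bar\rho=L^{-1}\sum_l\rho_l$.

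Let $\tilde k$ be the measure obtained from $k$ by moving its mass on $(H,\infty)$ to the point $H$. Fix $0<h\le N/2$ and put
\[
D(f)=(\tilde k*f)(h)-(\tilde k*f)(0).
\]
For a $C_\rho$-Lipschitz function $f$, replacing $\tilde k$ by $k$ changes $D(f)$ by at most $Che^{-aH}$. This is $o(1)\min\{h,1\}$ as $H\to\infty$, uniformly in $h$.

{\bf Step 1:} For each $l$, construct a $\rho_l$-Lipschitz function $f_l$ with $D(f_l)$ large.

The value $D(f)$ depends only on the restriction of $f$ to $E_0=[-H,0]$ and $E_1=[h-H,h]$. By Lemma \ref{lem:mcs}, it suffices to define $f_l$ on these sets. Their $\rho_l$-distance is at least $\min\{\rho(h)-C_\rho H,\,l\}$. There are three cases.

(a) $\rho(h)\le l-C_\rho H$. Then $\rho$ and $\rho_l$ agree on all differences of points of $E_0\cup E_1$. The restriction of a nearly optimal function in \eqref{eq:W} gives
\[
D(f_l)\ge\rho_l(h)+\tfrac c2\min\{h,1\}.
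\]

(b) $\rho(h)\ge l+C_\rho H$. Fix, independently of $H$, a nonzero $1$-Lipschitz function $b:G\to[0,1]$ with compact support in $\{k<0\}$. Let $f_l=0$ on $E_0$ and $f_l=l-b(h-\cdot)$ on $E_1$. Then
\[
D(f_l)=\rho_l(h)+\textstyle\int|k|\,b .
\]

(c) $|\rho(h)-l|<C_\rho H$. Let $f_l=0$ on $E_0$ and $f_l=\rho(h)-C_\rho H$ on $E_1$. Then
\[
D(f_l)\ge\rho_l(h)-C_\rho H.
\]

{\bf Step 2:} Average over $l$.

Case (c) occurs for at most $2C_\rho H+1$ values of $l$, and only if $h\ge1$. Its effect on the average is thus $O(H^2/L)=o(1)$. The function $f=L^{-1}\sum_lf_l$ is $\bar\rho$-Lipschitz. For $H$ large, independently of $h$, it satisfies
\begin{equation}\label{eq:strict}
(k*f)(h)-(k*f)(0)>\bar\rho(h).
\end{equation}

{\bf Step 3:} Select finitely many functions.

For a $\bar\rho$-Lipschitz function $f$, put
\[
Q_f(t,h)=\frac{(k*f)(t+h)-(k*f)(t)}{\bar\rho(h)}.
\]
By \eqref{eq:strict} and translation, the sets $\{Q_f>1\}$ cover $(G/N\Z)\times(0,N/2]$. On $\Z$ this set is finite.

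On $\R$, we have $k*f\in C^1$ and $\bar\rho(h)=h$ for $0\le h\le L$. So $Q_f$ extends continuously to $h=0$ by $Q_f(t,0)=(k*f')(t)$. Choosing $f'(t-s)=\operatorname{sign}k(s)$ for $0<s<H$ and extending $f$ gives $Q_f(t,0)\ge\int|k|-o(1)>1$. Thus the open sets $\{Q_f>1\}$ cover the compact set $(\R/N\Z)\times[0,N/2]$.

In both cases there are finitely many $f_i$ and $q<1$ with $\max_iQ_{f_i}\ge1/q$ everywhere. Since each $f_i$ is $\bar\rho$-Lipschitz, this implies \eqref{eq:cyc}.
\end{proof}

\begin{cor}\label{cor:over}
Every kernel that overshoots cycles.
\end{cor}
\begin{proof}
Such a kernel takes a negative value. Let $\rho(h)=|h|$. Expressing \eqref{eq:W} through the derivative or the increments of $f$, we find
\[
\W\rho(h)=\int|K(t+h)-K(t)|\,dt=\int_{[0,h)}\sum_{j\in\Z}|K(s+jh+h)-K(s+jh)|\,ds .
\]
The sum is the variation of a sequence going from $0$ to $1$, so it is at least $1$. We have $K\ge1+c_0$ on some interval $I$ (a point if $G=\Z$), with $c_0>0$. The sum is at least $1+2c_0$ whenever $s+h\Z$ meets $I$. The set of such $s$ has measure at least $c\min\{h,1\}$, which proves \eqref{eq:gain}.
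\end{proof}

\subsection{Theoretical analysis}
\begin{thm}\label{thm:cont}
For $\alpha,\delta>0$ and $\lambda\ge0$, the following are equivalent.
\begin{enumerate}
\item[(i)] System \eqref{eq:ode} is feasible.
\item[(ii)] Condition \eqref{eq:region} holds.
\item[(iii)] There is $C=C(\alpha,\delta,\lambda)$ such that, in every Banach space, for every nonexpansive $T$ and every $p\in\Fix T$, all trajectories satisfy
\[
\|x'(t)\|+\|x(t)-Tx(t)\|\le C\,\frac{\|x(0)-p\|+\|x'(0)\|}{\sqrt{1+t}} .
\]
\item[(iv)] No contraction of any $\ell^d_\infty$ has a nonconstant periodic trajectory.
\end{enumerate}
If they hold and $\Fix T\ne\emptyset$, then every trajectory converges to a fixed point in norm when $T$ is compact, and weakly when $X$ is uniformly convex with a Fr\'echet differentiable norm.
\end{thm}
\begin{proof}
Lemma \ref{lem:sign} gives (i)$\iff$(ii). Assume (ii). By the proof of Proposition \ref{prop:form}, the vectors $x(t)-z(t)$ and $x'(t)$ equal
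\[
\int_0^\infty g(s)\big(Tz(t-s)-z(t)\big)\,ds\quad\text{and}\quad\int_0^\infty g'(s)\big(Tz(t-s)-z(t)\big)\,ds,
\]
up to terms of norm at most $CRe^{-at}$. Hence Proposition \ref{prop:pos} gives (iii) and the convergence statements. Clearly (iii) implies (iv).

If (ii) fails, then $k$ cycles by Lemma \ref{lem:sign} and Corollary \ref{cor:over}. Take $T$ and $z$ from Lemma \ref{lem:real}, and put $x(t)=\int_0^\infty g(s)Tz(t-s)\,ds$. This function is periodic, solves $x''+\alpha x'=\delta(Tz-x)$, and satisfies $x+\lambda x'=k*Tz=z$. So (iv) fails.
\end{proof}

\subsection{Parameter choices}
Vanishing damping is proposed in \cite{HH} as a further topic. At the scale-invariant size of the coefficients, the exact range for nonexpansive operators follows at once.

\begin{cor}
Let $\kappa>1$, $\delta>0$ and $\lambda\ge0$. All solutions of
\[
x''+\frac\kappa t\,x'=\frac{\delta}{t^2}\,[T(x+\lambda tx')-x],\qquad t\ge1,
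\]
converge, for every compact nonexpansive self-map $T$ of a Banach space with $\Fix T\neq\emptyset$, if and only if \eqref{eq:region} holds with $\alpha=\kappa-1$.
\end{cor}
\begin{proof}
The function $s\mapsto x(e^s)$ solves \eqref{eq:ode} with $\alpha=\kappa-1$, and conversely.
\end{proof}

For $\lambda=0$ the range is $4\delta\le(\kappa-1)^2$, while \eqref{eq:HH} reads $4\delta<(\kappa-1)^2-1$.

\section{Convergence analysis in discrete time}
With longer memory, a kernel can take negative values without cycling (Example \ref{ex:seven}). A different mechanism shows that one negative value still destroys convergence. Some coordinates tend to zero along a path of infinite length and keep different times apart. The negative weight turns this separation into a drift of the other coordinates.

\begin{lem}\label{lem:drift}
Suppose that the kernel of \eqref{eq:ms} takes a negative value. Then there exist
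\begin{enumerate}
\item[(i)] a nonexpansive self-map of a Banach space with a fixed point and an unbounded trajectory;
\item[(ii)] a nonexpansive self-map of a Banach space with relatively compact range and a nonconvergent trajectory.
\end{enumerate}
\end{lem}
\begin{proof}
{\bf Step 1:} Dispose of linear instability.

If $0<|\zeta|\le1$ and $|\hat k(\zeta)|\ge1$, then multiplication by $1/\hat k(\zeta)$ is nonexpansive on $\mathbb C=\R^2$, and $z_n=\zeta^{-n}$ is a trajectory. Suppose that $|\hat k|>1$ somewhere in the open unit disc. This gives (i). By the maximum principle, $|\hat k(\zeta)|>1$ also for some $\zeta\ne1$ with $|\zeta|=1$. Composing the corresponding operator with the projection onto the unit disc gives (ii).

We may therefore assume that $|\hat k|\le1$ on the disc. Since $\hat k(0)=0$ and $\hat k(1)=1$, the Schwarz lemma gives $\hat k'(1)\ge1$. Fix $\omega=2^{-j_0}$, with $j_0\ge1$, so small that
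\[
\hat k(e^{s})\ge1\quad\text{for }0\le s\le\omega,\qquad M\triangleq\sum_jje^{\omega j}|k(j)|<\infty .
\]
Fix also $j_*$ with $k(j_*)<0$, and put $\varepsilon=|k(j_*)|/M$.

{\bf Step 2:} Define a metric on $I=\Z\cup\{\infty\}$.

For $j\ge j_0$, let $u_j(n)=j^{-1}\exp(-2^{-j}n)$ and $u_j(\infty)=0$. Put
\[
d_0(n,n')=\sup_j|u_j(n)-u_j(n')|,\qquad\sigma_n=\tfrac12d_0(n,n+1),\qquad\sigma_\infty=0 .
\]
From the form of $u_j$ we read off
\begin{equation}\label{eq:sep}
\sigma_n\le\sigma_{n-i}\le e^{\omega i}\sigma_n\quad(i\ge0),\qquad d_0(n,n')\ge2\sigma_n\quad(n'\ne n).
\end{equation}
For $2^{j-1}\le n<2^j$ we have $\sigma_n\ge c/(j2^j)$. Therefore $\sum_{n\ge0}\sigma_n=\infty$.

Let $v_n\ge0$ be any sequence with $v_n=0$ for $n\le0$ and $|v_{n+1}-v_n|\le\varepsilon\sigma_n$. Put $v_\infty=0$. By \eqref{eq:sep},
\begin{equation}\label{eq:slow}
\sum_j|k(j)|\,|v_{n-j}-v_n|\le|k(j_*)|\,\sigma_n\quad\forall n\in\Z.
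\end{equation}
Our metric is $d_1(n,n')=\max\{d_0(n,n'),|v_n-v_{n'}|\}$. We set $(k*f)(\infty)=f(\infty)$.

{\bf Step 3:} Show that for all $n,n'\in I$ there is a $1$-Lipschitz function $f$ on $(I,d_1)$ with
\begin{equation}\label{eq:test}
|(k*f)(n)-(k*f)(n')|\ge d_1(n,n').
\end{equation}

The supremum defining $d_0(n,n')$ is attained, and $k*u_j=\hat k(\exp2^{-j})\,u_j$. So if $d_1(n,n')=d_0(n,n')$, we take a suitable $u_j$. Otherwise we may assume that
\[
v_n-v_{n'}>d_0(n,n')\ge\sigma_n+\sigma_{n'} .
\]
In particular $n\ne\infty$. Put
\[
f_-(i)=v_{n'}+\sigma_{n'}\mathbf 1_{\{i=n'-j_*\}},\qquad f_+(i)=v_n-\sigma_n\mathbf 1_{\{i=n-j_*\}} .
\]
Then $f_-\le f_+$, and both functions are $1$-Lipschitz by \eqref{eq:sep}. So is
\[
f(i)=\max\{f_-(i),\min\{v_i,f_+(i)\}\}.
\]
For $i\ne n-j_*$, the number $f(i)$ is the projection of $v_i$ onto an interval containing $v_n$. Hence $|f(i)-v_n|\le|v_i-v_n|$. Moreover $f(n-j_*)\le v_n-\sigma_n$. Since $k(j_*)<0$, inequality \eqref{eq:slow} gives
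\[
(k*f)(n)-v_n\ge|k(j_*)|\,\sigma_n-\sum_{j\ne j_*}|k(j)|\,|v_{n-j}-v_n|\ge0 .
\]
Symmetrically, $(k*f)(n')\le v_{n'}$; for $n'=\infty$ this holds because $f(\infty)=0$. This proves \eqref{eq:test}.

{\bf Step 4:} Construct the operator.

Choose one such $f$ for each pair $n,n'$, and subtract a constant so that $f(\infty)=0$. Call this countable family $\mathcal F$. In $X=\ell_\infty(\mathcal F)$, put $y_n=(f(n))_{f}$ and $z=k*y$. The series converges because $M<\infty$. By \eqref{eq:test},
\[
\|y_n-y_{n'}\|\le d_1(n,n')\le\|z_n-z_{n'}\|,\qquad y_\infty=z_\infty=0 .
\]
Let $I_+=\{0,1,\dots,\infty\}$. By Lemma \ref{lem:mcs}, the formula
\[
(Tx)_f=\inf_{n\in I_+}\{f(n)+\|x-z_n\|\}
\]
defines a nonexpansive map $T:X\to X$ with $T0=0$ and $Tz_n=y_n$ for $n\ge0$. Since $A\hat k=B$, the sequence $(z_n)_{n\ge0}$ is a trajectory of \eqref{eq:ms}. It satisfies $\|z_n-z_{n'}\|\ge|v_n-v_{n'}|$.

Because $\sum\sigma_n=\infty$, we may let $v_n\to\infty$, which proves (i). We may instead let $v_n\in[0,1]$ equal each of $0$ and $1$ infinitely often. Then $z_n$ does not converge. In this case $(I_+,d_1)$ is totally bounded, since $d_0(n,\infty)\to0$, and its diameter is $1$. Truncate each coordinate of $T$ to $[-1,1]$; this preserves nonexpansiveness and the values $Tz_n$. By the Arzel\`a--Ascoli theorem, $\mathcal F$ is totally bounded for the uniform distance on $I_+$. Also
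\[
|(Tx)_f-(Tx)_{f'}|\le\sup_{I_+}|f-f'|\quad\forall x\in X.
\]
A second application of that theorem shows that $T(X)$ is relatively compact. This proves (ii).
\end{proof}

\subsection{Theoretical analysis}
\begin{thm}\label{thm:disc}
Consider algorithm \eqref{eq:ms} under \eqref{eq:cons}.
\begin{enumerate}
\item[(i)] All its trajectories are bounded, for every nonexpansive self-map of a Banach space with a fixed point, if and only if it is feasible.
\item[(ii)] All its trajectories converge, for every nonexpansive self-map of a Banach space with relatively compact range, if and only if it is feasible and its kernel is aperiodic.
\item[(iii)] In the latter case, for every nonexpansive $T$ and $p\in\Fix T$,
\[
\|z_n-Tz_n\|\le\frac{C\max_{i<m}\|z_i-p\|}{\sqrt{1+n}},
\]
where $C$ depends only on the algorithm. The sequence converges to a fixed point in norm if $T$ is compact, and weakly if $X$ is uniformly convex with a Fr\'echet differentiable norm.
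\end{enumerate}
\end{thm}
\begin{proof}
Part (i) follows from Lemmas \ref{lem:comp}(ii) and \ref{lem:drift}(i). Part (iii) is Proposition \ref{prop:pos}. It gives sufficiency in (ii), since a fixed point exists by Schauder's theorem. Feasibility is necessary in (ii) by Lemma \ref{lem:drift}(ii).

Finally, if $k$ is not aperiodic, its support lies in one residue class modulo some $N\ge2$. Then $|\hat k(\zeta)|=1$ for $\zeta=e^{2\pi i/N}$. The planar construction in Step 1 of Lemma \ref{lem:drift} gives a nonconvergent trajectory.
\end{proof}

For contractions, cycles are the only obstruction.

\begin{thm}\label{thm:alt}
Under \eqref{eq:cons}, exactly one of the following holds.
\begin{enumerate}
\item[(i)] For every contraction of every Banach space, all trajectories of \eqref{eq:ms} converge to the fixed point.
\item[(ii)] For some contraction of some $\ell_\infty^d$, there is a nonconstant periodic trajectory.
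\end{enumerate}
\end{thm}
\begin{proof}
The statements exclude each other. Suppose that (i) fails. By Lemma \ref{lem:real}, it suffices to show that $k$ cycles.

It follows from \eqref{eq:W} that $\W$ maps gauges to gauges; the bound $\W\rho(h)\ge|h|$ comes from $f(t)=\pm t$. Also $\W$ preserves order, and it is concave because test functions can be averaged. Put $\rho^{(0)}(h)=|h|$ and $\rho^{(j+1)}=\W\rho^{(j)}$. This sequence is nondecreasing.

{\bf Case 1:} For every $h\ge1$ there is $j$ with $\rho^{(j)}(h)>h$.

Then $k(j_*)<0$ for some $j_*$, since $k\ge0$ would give $\W\rho^{(0)}=\rho^{(0)}$. Choose $J$ and $\varepsilon\in(0,1]$ with $\rho^{(J)}(h)\ge h+\varepsilon$ for $1\le h\le j_*$. For $h>j_*$, the function
\[
f(i)=i-\varepsilon\mathbf 1_{\{i=h-j_*\}},\qquad i\le h,
\]
is $\rho^{(J)}$-Lipschitz. Extending it and using it in \eqref{eq:W}, we get $\rho^{(J+1)}(h)\ge h+\varepsilon|k(j_*)|$. Hence $\rho^{(J+1)}(h)\ge h+c$ for all $h\ge1$. By concavity, the mean $\rho$ of $\rho^{(0)},\dots,\rho^{(J)}$ satisfies
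\[
\W\rho(h)-\rho(h)\ge\frac{\rho^{(J+1)}(h)-h}{J+1}\ge\frac c{J+1}\quad\forall h\ge1 .
\]
Proposition \ref{prop:close} applies.

{\bf Case 2:} There is $h\ge1$ with $\rho^{(j)}(h)=h$ for all $j$.

Take a $q$-contraction $T$ with fixed point $p$ and a trajectory that does not converge to $p$. Put $z_n=p$ for $n<0$ and $\Delta_n=\|z_n-z_{n-1}\|$. By \eqref{eq:volt},
\begin{equation}\label{eq:res}
(1-q)\|z_n-p\|\le\|z_n-Tz_n\|\le\sum_j|k(j)|(\Delta_n+\dots+\Delta_{n-j+1})+Re^{-an}.
\end{equation}
So $\Delta_n\not\to0$. We can therefore choose $n_i\to\infty$ such that $M_i=\Delta_{n_i}$ is bounded away from zero and $\Delta_n\le C_0M_i$ for all $n\le n_i$. (If $\Delta_n$ is unbounded, take its record times.) For $s\le0$, define elements of the Banach space $\ell_\infty(X)/c_0(X)$ by
\[
Z_s=\Big[\frac{z_{n_i+s}-z_{n_i}}{M_i}\Big]_i,\qquad Y_s=\Big[\frac{Tz_{n_i+s}-z_{n_i}}{M_i}\Big]_i .
\]
By \eqref{eq:res}, the entries have norm $O(1+|s|)$, uniformly in $i$. Thus, for $s,t\le0$,
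\[
Z_s=(k*Y)(s),\qquad\|Y_s-Y_t\|\le q\|Z_s-Z_t\|,\qquad\|Z_0-Z_{-1}\|=1 .
\]

We claim that $\|Z_s-Z_t\|\le C_0q^j\rho^{(j)}(s-t)$ for all $j$. This is clear for $j=0$. If it holds for $j$, then for every functional $\varphi$ of norm one, the function $\varphi(Y_\cdot)/(C_0q^{j+1})$ is $\rho^{(j)}$-Lipschitz. Extend it to $\Z$ and apply \eqref{eq:W} to obtain the claim for $j+1$.

Letting $j\to\infty$ shows that $Z$ is $h$-periodic, and hence so is $Y$. Extend both periodically. Choose finitely many functionals $\varphi_i$ of norm one that norm all the differences $Z_s-Z_t$. The functions $f_i=\varphi_i(Y_\cdot)$ satisfy \eqref{eq:cyc}, and they are not all constant because $Z_0\ne Z_{-1}$.
\end{proof}

\subsection{Parameter choices}
With constant coefficients, the discretization used in \cite{HH} has the form
\begin{equation}\label{eq:two}
z_n=x_n+\eta(x_n-x_{n-1}),\qquad x_{n+1}=x_n+\theta(x_n-x_{n-1})+\xi(Tz_n-x_n).
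\end{equation}
The assumptions there force $\theta\le0$ and $\eta\le0$. We now find the exact range of positive inertia.

\begin{thm}\label{thm:two}
Let $\theta,\xi\in(0,1)$ and $\eta\ge0$. Consider the condition
\begin{equation}\label{eq:tworeg}
\xi\le(1-\sqrt\theta)^2\quad\text{and}\quad\eta(1-r_1)\le r_1,
\end{equation}
where $r_1$ is the larger root of $r^2-(1+\theta-\xi)r+\theta$. If \eqref{eq:tworeg} holds and $\Fix T\ne\emptyset$, then $\|x_n-Tx_n\|=O(n^{-1/2})$, and $x_n$ converges as in Theorem \ref{thm:disc}(iii). If it fails, then \eqref{eq:two} has a nonconstant periodic trajectory for a contraction of some $\ell_\infty^d$.

In particular, for $\xi,\eta\in(0,1)$, the exact condition for the inertial Krasnosel'skii--Mann iteration $x_{n+1}=(1-\xi)z_n+\xi Tz_n$ is
\begin{equation}\label{eq:ikm}
\xi\le\Big(\frac{1-\eta}{1+\eta}\Big)^2 .
\end{equation}
\end{thm}
\begin{proof}
The sequence $z_n$ satisfies \eqref{eq:ms} with
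\[
A(\zeta)=1-(1+\theta-\xi)\zeta+\theta\zeta^2=(1-r_1\zeta)(1-r_2\zeta),\qquad B(\zeta)=\xi\zeta(1+\eta-\eta\zeta).
\]
Since $A(1)=B(1)=\xi>0$, $A(-1)>0$ and $\theta<1$, condition \eqref{eq:cons} holds. The roots are real exactly when $\xi\le(1-\sqrt\theta)^2$.

The generating function of $1-K(n)$ is $(A-B)/((1-\zeta)A)$, that is, a polynomial of degree at most one divided by $A$. If the roots are not real, $1-K(n)$ is therefore a nonzero damped oscillation, and $k$ overshoots.

If they are real, then $0<r_2\le r_1<1$. With $\chi=r_1-\eta(1-r_1)$ we have
\[
\hat k(\zeta)=\frac{\xi(1+\eta)\zeta}{1-r_2\zeta}+\frac{\xi\chi\,\zeta^2}{(1-r_1\zeta)(1-r_2\zeta)} .
\]
If $\chi\ge0$, then $k(n)>0$ for all $n\ge1$. If $\chi<0$, then $k(n)<0$ for large $n$, because the $n$-th coefficient of $1/A$ is at least $(n+1)r_2^n$. So $k$ overshoots in this case too.

Under \eqref{eq:tworeg}, Proposition \ref{prop:pos} applies to $z_n$. The identity $x_n-z_n=\frac\eta{1+\eta}(x_{n-1}-z_n)$ and \eqref{eq:rate} give $\|x_n-z_n\|=O(n^{-1/2})$. If \eqref{eq:tworeg} fails, take $T$ and $z$ from Corollary \ref{cor:over} and Lemma \ref{lem:real}. Convolving $Tz$ with the coefficients of $\xi\zeta/A(\zeta)$ gives a nonconstant periodic solution $x$ of \eqref{eq:two}.

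The Krasnosel'skii--Mann case is $\theta=(1-\xi)\eta$. The roots are then real exactly when $(1-\xi)(1+\eta)^2\ge4\eta$, which is \eqref{eq:ikm}. In that case $\chi=r_1^2/(1-\xi)>0$.
\end{proof}

\section{Examples}
\begin{exa}[The cycles are neither linear nor Hilbertian]
Consider $x''+\alpha x'=Tx-x$ with $\sqrt2<\alpha<2$. In a Hilbert space, every trajectory converges weakly when $T$ is nonexpansive and $\Fix T\ne\emptyset$ \cite{AA}. Every trajectory also converges when $T$ is an affine contraction of $\R^d$, for any norm. Indeed, for $s=i\omega$,
\[
|s^2+\alpha s+1|^2=1+(\alpha^2-2)\omega^2+\omega^4\ge1 .
\]
By the maximum principle applied to the reciprocal, $|s^2+\alpha s+1|\ge1$ for $\operatorname{Re}s\ge0$, so no characteristic root lies there. Nevertheless, Theorem \ref{thm:cont} gives a periodic trajectory for a nonlinear contraction of $\ell^d_\infty$.
\end{exa}

\begin{exa}[Inertial value iteration]
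Consider
\[
x_{n+1}=\tfrac12(I+T)\big(x_n+\eta(x_n-x_{n-1})\big),\qquad0<\eta<1.
\]
In Hilbert spaces this is the inertial proximal method, which converges weakly for $\eta<1/3$ \cite{AlA}. By \eqref{eq:ikm}, the exact range in Banach spaces is $\eta\le3-2\sqrt2$.

For every larger $\eta$, the iteration cycles for an operator of the form \eqref{eq:shapley}. This is the Shapley operator of a finite deterministic game with discount factor $q$. In state $i$, the minimizer chooses $t$ within one period, the maximizer chooses the next state $j$, and the payment is $y_i(t)-qz_j(t)$. So $3-2\sqrt2$ is also the largest inertia that is safe for all finite discounted zero-sum games.
\end{exa}

\begin{exa}[Contractions cannot replace Lemma \ref{lem:drift}]\label{ex:seven}
Write $[j]$ for $Tz_{n-j}$ and consider
\[
5z_n=[1]+[2]+[3]-[4]+[5]+[6]+[7].
\]
This algorithm is infeasible. By Theorem \ref{thm:disc}, it has an unbounded trajectory for some nonexpansive operator with a fixed point. However,
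\begin{align*}
5(z_n-z_{n-2})&=([1]-[4])+([2]-[4])+([6]-[8])+([6]-[9]),\\
5(z_n-z_{n-3})&=([1]-[4])+([2]-[4])+([3]-[5])+([5]-[8])\\
&\qquad+([7]-[9])+([7]-[10]).
\end{align*}
Let $T$ be a $q$-contraction and put $s_n=\max\{\frac12\|z_n-z_{n-2}\|,\frac13\|z_n-z_{n-3}\|\}$. The two identities give $s_n\le q\max_{1\le j\le7}s_{n-j}$. Hence the algorithm converges geometrically for every contraction of every Banach space.
\end{exa}

\section{Conclusion}
The feasibility conditions of \cite{HH} were introduced to keep a trajectory in the domain of the operator. For nonexpansive operators in general Banach spaces, their stationary form is the exact condition for convergence, and feasibility plays the same role for every stationary linear algorithm with finite memory. Our counterexamples use suitably chosen initial data, and their dimension and contraction factor depend on the parameters. We have not determined the exact thresholds in a fixed space $L^p$, for one-player Bellman operators, or for general variable coefficients.

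\end{document}
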